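# Pricing for App–Venue Collaboration: A Short Proof of the Optimal-Tariff Theorem of Yu, Iosifidis, Shou, and Huang

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile app can bring visitors to a venue by tagging it as a POI (place-of-interest), and the venue can invest in infrastructure for these visitors. Yu, Iosifidis, Shou, and Huang modeled this collaboration as a three-stage game. The game has one app, one venue that accepts when indifferent, known parameters, and users whose transportation costs are uniform on a sufficiently wide interval. They proved that an explicit lump-sum fee, combined with a per-player subsidy equal to the unit advertising revenue, maximizes the app's revenue among all tariffs that depend on the venue's choices and that the venue may decline. We give a short, self-contained proof of this theorem, including the explicit fee in every parameter regime. We let the venue choose the number of players instead of the investment. Two factorizations and the AM–GM inequality then give a single formula for the fee, from which the original cases and thresholds can be read off. The proof uses no differentiation.

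**Index Terms.** Network economics, two-part tariff, congestion effect, Stackelberg game.

## 1 Introduction

### 1.1 Motivations

When an app such as Pokemon Go tags a restaurant as a POI, the two businesses value the visitors differently. The app earns advertising revenue from every player, while the restaurant earns only from those who buy its food. Since the restaurant pays for the Wi-Fi and the chargers, it may invest less than the app would like.

Yu *et al.* [1] resolved this conflict with a *charge-with-subsidy* tariff. The app passes its unit advertising revenue $\phi$ to the venue and collects a lump-sum fee $\tilde H(-\phi)$. In their model, this tariff is optimal among two-part tariffs [1, Theorem 1] and among all feasible tariffs that depend on the venue's choices [1, Theorem 2].

The subsidy has a classical explanation, and the difficulty lies in the fee. The function $\tilde H$ has seven branches in three parameter situations, and one of its breakpoints is defined implicitly. To obtain it, [1] solves the users' game in three cases and compares the venue's options over nine ranges of the per-player charge. The existence and uniqueness of the implicit breakpoint take a separate lemma, whose proof differentiates five auxiliary functions with respect to three different parameters. This motivates a derivation that solves the venue's problem only once.

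### 1.2 Our Contributions

We prove both theorems under the assumptions of [1], which are restated in Section 3. We use no result of [1]. The simplification has three parts.

- *One Equation for the Users.* A single equation describes the equilibrium number of players. It gives the investment needed to attract any attainable number of them (Proposition 1).
- *One Formula for the Fee.* The largest acceptable fee is the venue's gain without investment, plus the positive part of a linear term plus a square (Proposition 2). This holds in all three situations.
- *Thresholds by Inspection.* The linear term and the square vanish at the thresholds of [1]. The seven branches follow from their signs, and the lemma on the implicit breakpoint reduces to one line (Proposition 3).

The last step, from the largest acceptable fee to optimality, is the standard surplus argument that [1] also uses.

## 2 Literature Review

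### 2.1 Collaboration of Apps and Venues

The model and the theorems are due to Yu *et al.* [1], who studied the problem earlier in the conference paper [2]. The proof in the supplemental material of [1] is the only one that we know. Reference [1] also treats the choice of a venue, uncertain advertising revenue, and bargaining. We do not revisit those topics.

### 2.2 Two-Part Tariffs and Contracts

Oi [3] showed how a fixed fee can collect the surplus created by an efficient unit price. Loeb and Magat [4] combined a subsidy with a franchise fee in utility regulation. In contract theory, the same device is known as selling the project to the agent; see Dütting *et al.* [5, footnote 3]. These ideas explain the subsidy, but they leave the surplus to be computed. Our work shortens that computation.

### 2.3 Network Effect and Congestion Effect

Our changes of variable have precedents. Weyl [6] analyzed platforms with network effects by treating participation levels as the choice variables. Describing congestion by the ratio of usage to capacity is also standard; see MacKie-Mason and Varian [7]. What we add is that, in these variables, the venue's payoff differences factor and yield the fee formula (10).

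## 3 Model

This section restates the model of [1]. All parameters are common knowledge.

### 3.1 App's Tariff and Venue's Choices

The app announces a lump-sum fee $l\in\mathbb R$ and a per-player charge $p\in\mathbb R$. A *player* is a user who interacts with the POI. Each player brings the app an advertising revenue $\phi\ge0$.

The venue chooses whether to become a POI ($r=1$) or not ($r=0$). It also adds an investment $I\ge0$, at unit cost $k>0$, to its initial level $I_0\ge0$. It earns $b>0$ from each user who consumes its products.

### 3.2 Users' Types, Decisions, and Payoffs

The users form a continuum of mass $N>0$. A fraction $\eta\in[0,1]$ have $\omega=1$ and consume the venue's products whenever they visit. The others have $\omega=0$. In both groups, the transportation cost $c$ is uniform on $[0,c_{\max}]$.

A user stays away ($d=0$), visits without playing ($d=1$), or visits and plays ($d=2$). Let $\bar y$ be the fraction of users who play, and let $\bar x$ be the fraction who visit and have $\omega=1$. A user's payoff is

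$$
\Pi^{\rm user}=\begin{cases}0,& d=0,\\ U\omega-c,& d=1,\\ U\omega-c+V+\theta N\bar y-\dfrac{\delta N\bar y}{I_0+I},& d=2.\end{cases}\tag{1}
$$

Here $U,V>0$ are utilities, $\theta\ge0$ measures the network effect, and $\delta>0$ measures the congestion effect. Playing requires $r=1$, and nobody plays when $I_0+I=0$.

### 3.3 Three-Stage Stackelberg Game

The app moves in Stage I, the venue in Stage II, and the users in Stage III. As in [1], a venue that is indifferent becomes a POI, and

$$c_{\max}>U+V+\theta N.\tag{2}$$

We write $u^+=\max\{u,0\}$ and use the abbreviations

$$
m=\frac{\eta UN}{c_{\max}},\qquad a=\frac{c_{\max}}N-\theta,\qquad A=V+\eta U,\qquad W=V+\theta m=A-am.\tag{3}
$$

By (2) and $W>0$, we have $a>0$ and $m<A/a<N$.

## 4 Three-Stage Game Analysis

We work backward from Stage III. The proofs are in the supplemental material that follows the references.

### 4.1 Stage III: Users' Decisions

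**Problem 1.** Given $(r,I)$ and $\bar y$, each user chooses an available $d$ to maximize (1). At an equilibrium, these choices reproduce $\bar y$.

Define

$$
D(n)=V+\theta n-\frac{c_{\max}}N(n-m)^+=\min\{V+\theta n,\ A-an\},\qquad K(n)=\frac{\delta n}{D(n)}.\tag{4}
$$

**Proposition 1.** *The function $K$ is an increasing bijection from $[0,A/a)$ onto $[0,\infty)$. For each $(r,I)$, an equilibrium exists, and every equilibrium satisfies*

$$N\bar y=n,\qquad N\bar x=m+\eta(n-m)^+,\tag{5}$$

*where $n=0$ if $r=0$, and $n=K^{-1}(I_0+I)$ if $r=1$.*

Thus $m$ is the mass of visitors without a POI. Intuitively, $D(n)$ is the congestion level that $n$ players will tolerate, and $K(n)$ is the total investment that holds congestion at this level.

### 4.2 Stage II: Venue's POI and Investment Choices

**Problem 2.** Given $(l,p)$, the venue chooses $r\in\{0,1\}$ and $I\ge0$ to maximize $bN\bar x-kI-r(l+pN\bar y)$.

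With $r=0$, the venue's best payoff is $bm$. With $r=1$, Proposition 1 shows that choosing $I$ amounts to choosing $n\in[n_0,A/a)$, where $n_0=K^{-1}(I_0)$. The payoff is then $bm+g_p(n)-l$, where

$$g_p(n)=b\eta(n-m)^+-pn-k\bigl(K(n)-I_0\bigr).\tag{6}$$

#### 4.2.1 Largest Acceptable Fee

Define

$$
n_1=\max\{n_0,m\},\qquad z_1=A-an_1,\qquad p_0=-\frac{k(\delta-\theta I_0)}W,\qquad \hat p=b\eta-\frac{k\delta A}{z_1^2},\tag{7}
$$

and

$$
G(p)=(n_1-n_0)(p_0-p)+\Phi(p),\qquad
\Phi(p)=\begin{cases}\dfrac{z_1}a\Bigl(\sqrt{b\eta-p}-\sqrt{b\eta-\hat p}\Bigr)^2,&p<\hat p,\\[4pt] 0,&p\ge\hat p.\end{cases}\tag{8}
$$

For $p\le b\eta$, let

$$F(p)=\frac1a\Bigl(\sqrt{A(b\eta-p)}-\sqrt{k\delta}\Bigr)^2-b\eta m+kI_0.\tag{9}$$

**Proposition 2.** *For every $p\in\mathbb R$, the function $g_p$ attains its maximum on $[n_0,A/a)$, and the maximum is*

$$H(p)=g_p(n_0)+G(p)^+.\tag{10}$$

*Moreover,*

$$g_p(n_0)+G(p)=\begin{cases}F(p),&p\le\hat p,\\ g_p(n_1),&p\ge\hat p.\end{cases}\tag{11}$$

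Hence the venue becomes a POI exactly when $l\le H(p)$. Each term in (10) has a meaning. The venue gains $g_p(n_0)$ without investing. The linear term of $G$ is its net gain from enabling all its original visitors to play, and $\Phi$ is its best further gain from attracting more visitors. Investment is strictly profitable exactly when the sum $G(p)$ is positive.

#### 4.2.2 The Three Situations

We next recall the fee $\tilde H$ of [1]. The expressions below are those of [1] after substituting $N/(c_{\max}-\theta N)=1/a$, $\eta UN/c_{\max}=m$, and $Vc_{\max}+\theta\eta UN=Wc_{\max}$. The thresholds are $p_0$ from (7) and

$$
I_{\rm th}=\frac{\delta m}W,\quad \delta_{\rm th}=\frac{W(b\eta W-k\theta I_0)}{kam},\quad p_1=b\eta-\frac{k\delta A}{W^2},\quad p_3=b\eta-\frac{k(\delta+aI_0)^2}{\delta A}.
$$

Note that $I_{\rm th}=K(m)$. When $I_0\le I_{\rm th}$, we have $\theta I_0\le\delta\theta m/W<\delta$, and we put $L(p)=-pVI_0/(\delta-\theta I_0)$.

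*Situation I* ($I_0\le I_{\rm th}$ and $\delta>\delta_{\rm th}$):

$$
\tilde H(p)=\begin{cases}F(p),&p<p_1,\\ -pm-k(I_{\rm th}-I_0),&p_1\le p\le p_0,\\ L(p),&p>p_0.\end{cases}\tag{12}
$$

*Situation II* ($I_0\le I_{\rm th}$ and $\delta\le\delta_{\rm th}$): with $p_2$ the solution of $F(p)=L(p)$ in $[p_0,p_1]$,

$$
\tilde H(p)=\begin{cases}F(p),&p<p_2,\\ L(p),&p\ge p_2.\end{cases}\tag{13}
$$

*Situation III* ($I_0>I_{\rm th}$):

$$
\tilde H(p)=\begin{cases}F(p),&p<p_3,\\ (b\eta-p)\dfrac{WI_0-\delta m}{\delta+aI_0}-pm,&p\ge p_3.\end{cases}\tag{14}
$$

If $\eta=0$, then $\delta_{\rm th}$ is undefined, but it is needed only when $I_0=0$. In that case $p_0=p_1$ and (12) and (13) coincide, so we count it as Situation II.

**Proposition 3.** *In Situation II, $p_2$ exists and is unique. In all three situations, $\tilde H(p)=H(p)$ for every $p\in\mathbb R$.*

The first assertion is [1, Lemma 1]. By the second, the app can compute its fee from (10) without finding $\delta_{\rm th}$ or $p_2$.

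### 4.3 Stage I: App's Two-Part Tariff

#### 4.3.1 Optimal Two-Part Tariff

**Problem 3.** Anticipating Stages II and III, the app chooses $(l,p)\in\mathbb R^2$ to maximize its revenue $r(l+pN\bar y)+\phi N\bar y$.

**Theorem 1** (Yu *et al.* [1, Theorem 1]). *In the model of Section 3, the tariff*

$$p^*=-\phi,\qquad l^*=\tilde H(-\phi)$$

*solves Problem 3, and $p^*\le0\le l^*$.*

As in the proof in [1], optimality means that no tariff earns more. Other tariffs can tie. For example, in Situation III with $-\phi\ge p_3$, every tariff $(H(p),p)$ with $p\ge p_3$ induces $n=n_0$, by (17) below, and earns $g_{-\phi}(n_0)=l^*$.

#### 4.3.2 Performance Among General Tariffs

An *$(r,I)$-dependent tariff* is a real function $T(r,I)$. Under it, the venue's payoff is $bN\bar x-kI-T$ and the app's revenue is $T+\phi N\bar y$. It is *feasible* if $T(0,I)=0$ for all $I$. By Proposition 1, this class includes payments based on $\bar x$ and $\bar y$, and in particular all two-part tariffs.

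**Theorem 2** (Yu *et al.* [1, Theorem 2]). *In the model of Section 3, no feasible $(r,I)$-dependent tariff gives the app a higher revenue than $(l^*,p^*)$.*

**Corollary 1** (Yu *et al.* [1, Corollary 1]). *Under $(l^*,p^*)$, the app's revenue is $\tilde H(-\phi)$ and the venue's payoff is $bm$.*

## 5 Conclusion

We gave a short proof of the optimal-tariff theorems of Yu *et al.* in their original model. Once the venue chooses the number of players, its gain from investing splits into a linear term and a square. The three situations of [1] record only whether the original visitors can already play and, if not, which of the two terms vanishes first. The explicit formula relies on uniform transportation costs and linear congestion, and it would be interesting to know which other specifications admit a similar split.

# Supplemental Material

**Outline.** Sections A, B, and C prove Propositions 1, 2, and 3. Section D proves the two theorems and the corollary.

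## A Proof of Proposition 1 in Section 4.1

**(Step 1)** We study $K$. We have $K(0)=0$. On $(0,A/a)$, the function

$$\frac{\delta}{K(n)}=\min\Bigl\{\frac Vn+\theta,\ \frac An-a\Bigr\}$$

is continuous and decreases strictly from $\infty$ to $0$. So $K$ is an increasing bijection onto $[0,\infty)$.

**(Step 2)** We find the equilibria, ignoring sets of users of mass zero. If $r=0$ or $I_0+I=0$, nobody plays and the visitors are the users with $c<U\omega$. This gives (5) with $n=0$.

Otherwise, let $n\in[0,N]$ be the mass of players, and let $s=V+\theta n-\delta n/(I_0+I)$ be a visitor's net payoff from playing. An equilibrium cannot have $s<0$, since then $n=0$ and $s=V>0$.

For $s\ge0$, the visitors are the users with $c<U\omega+s$, and this cutoff is below $c_{\max}$ by (2). Their mass is $m+Ns/c_{\max}$, and those with $\omega=1$ have mass $m+\eta Ns/c_{\max}$. All visitors play if $s>0$, and any portion of them may play if $s=0$. Hence $n$ arises at an equilibrium if and only if

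$$s=\frac{c_{\max}}N(n-m)^+,\qquad\text{that is,}\qquad \frac{\delta n}{I_0+I}=D(n).$$

The first form gives the formula for $\bar x$. The second forces $n>0$ and $D(n)>0$, so its only solution is $n=K^{-1}(I_0+I)$. This solution lies in $[0,N]$ because $A/a<N$. ∎

## B Proof of Proposition 2 in Section 4.2

**(Step 1)** We show that, for $n_0\le n\le n_1$,

$$g_p(n)-g_p(n_0)\le(n-n_0)(p_0-p),\quad\text{with equality at }n=n_1.\tag{15}$$

This is trivial if $n_1=n_0$. Suppose that $n_0<n_1=m$, so that $I_0<I_{\rm th}$ and $\delta-\theta I_0>0$. On $[n_0,m]$,

$$K(n)-I_0=\frac{\delta n-I_0(V+\theta n)}{V+\theta n}=\frac{(\delta-\theta I_0)(n-n_0)}{V+\theta n},$$

because the numerator is affine in $n$ and vanishes at $n_0$. Therefore

$$g_p(n)-g_p(n_0)=(n-n_0)\Bigl(-p-\frac{k(\delta-\theta I_0)}{V+\theta n}\Bigr).$$

Since $V+\theta n\le W$, with equality at $n=m$, we obtain (15).

**(Step 2)** We maximize over $n_1\le n<A/a$. Here the congestion level $z=D(n)=A-an$ ranges over $(0,z_1]$. Put $q=b\eta-p$. Substituting $n=(A-z)/a$ and $K(n)=\delta n/z$ into (6) gives

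$$g_p(n)=kI_0-b\eta m+\frac1a\Bigl(Aq+k\delta-qz-\frac{k\delta A}z\Bigr).\tag{16}$$

Put $t=z/z_1\in(0,1]$ and $\hat q=b\eta-\hat p=k\delta A/z_1^2>0$. Then

$$g_p(n)-g_p(n_1)=\frac{z_1}a\Bigl(q+\hat q-qt-\frac{\hat q}t\Bigr)=\frac{z_1}a(1-t)\Bigl(q-\frac{\hat q}t\Bigr).\tag{17}$$

If $q\le\hat q$, the last product is nonpositive and vanishes at $t=1$. If $q\ge\hat q$, the AM–GM inequality gives $qt+\hat q/t\ge2\sqrt{q\hat q}$, with equality at the admissible point $t=\sqrt{\hat q/q}$. In both cases, the maximum of (17) is $\Phi(p)$. Using the equality in (15), we get

$$\max_{n_1\le n<A/a}g_p(n)=g_p(n_1)+\Phi(p)=g_p(n_0)+G(p).\tag{18}$$

For $p\ge\hat p$, this value is $g_p(n_1)$. For $p\le\hat p$, it is attained at $z=\sqrt{k\delta A/q}$, where (16) equals $F(p)$. This proves (11).

**(Step 3)** The bound in (15) is affine in $n$ and exact at both endpoints. So no point of $[n_0,n_1]$ is better than both $n_0$ and $n_1$. The maximum of $g_p$ is therefore the larger of $g_p(n_0)$ and (18), which is (10). ∎

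## C Proof of Proposition 3 in Section 4.2

By (8), $G$ is continuous and nonincreasing, and it is strictly decreasing on $(-\infty,\hat p]$. By (10), $H(p)$ is given by (11) where $G(p)\ge0$, and equals $g_p(n_0)$ where $G(p)\le0$. It remains to substitute $n_0$ and read off the sign of $G$.

**(Step 1)** Let $I_0\le I_{\rm th}=K(m)$. Then $n_0=VI_0/(\delta-\theta I_0)$, $n_1=m$, and $z_1=W$. Thus

$$\hat p=p_1,\qquad g_p(n_0)=L(p),\qquad g_p(n_1)=-pm-k(I_{\rm th}-I_0).$$

For $\eta>0$, the relation $A-W=am$ gives

$$p_0-p_1=\frac{k\delta(A-W)-W(b\eta W-k\theta I_0)}{W^2}=\frac{kam}{W^2}(\delta-\delta_{\rm th}).$$

For $\eta=0$, we have $I_0=0$ and $p_0=p_1=-k\delta/V$. So Situation I means $p_1<p_0$, and Situation II means $p_0\le p_1$.

In Situation I, both terms of $G$ vanish at $p_0$. Hence $G\ge0$ to the left of $p_0$ and $G\le0$ to the right, which gives (12).

In Situation II,

$$G(p_0)=\Phi(p_0)\ \ge\ 0\ \ge\ (m-n_0)(p_0-p_1)=G(p_1).$$

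So $G$ has exactly one zero in $[p_0,p_1]$. By (11), $G=F-L$ on this interval, and therefore $p_2$ exists, is unique, and equals this zero. Since $G\ge0$ to the left of $p_2$ and $G\le0$ to the right, we obtain (13).

**(Step 2)** Let $I_0>I_{\rm th}$. Then $n_1=n_0=AI_0/(\delta+aI_0)$ and $z_1=\delta A/(\delta+aI_0)$. Thus $\hat p=p_3$ and $G=\Phi\ge0$, so $H$ is given by (11) everywhere. This is (14), because

$$g_p(n_1)=(b\eta-p)(n_0-m)-pm,\qquad n_0-m=\frac{WI_0-\delta m}{\delta+aI_0}.\qquad∎$$

## D Proofs of Theorems 1 and 2 and Corollary 1 in Section 4.3

By Propositions 2 and 3,

$$l^*=\max_{n_0\le n<A/a} g_{-\phi}(n)\ \ge\ g_{-\phi}(n_0)=b\eta(n_0-m)^++\phi n_0\ \ge\ 0,$$

and $p^*=-\phi\le0$.

**(Step 1)** We bound the revenue of any feasible tariff $T$. If the venue chooses $r=0$, the app earns $0\le l^*$. Suppose that it chooses $r=1$ and attracts $n$ players. It could have secured $bm$ with $(r,I)=(0,0)$, so $T\le b\eta(n-m)^+-kI$ by (5). The app's revenue is then

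$$T+\phi n\le g_{-\phi}(n)\le l^*.$$

**(Step 2)** We show that $(l^*,p^*)$ attains the bound. The venue's best payoff as a POI is $bm+H(-\phi)-l^*=bm$, so it accepts and receives $bm$. Whichever optimal $n$ it chooses, the app earns $l^*+(p^*+\phi)n=l^*$.

This proves Theorem 2 and Corollary 1. Every two-part tariff is feasible, so Theorem 1 follows. ∎
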